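# One Representation for Every Firm: The Sharp Cost of Incentivizing Fairness Without Knowing the Tasks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A publisher who shares data with many firms would like all of them to make fair decisions. Hiding demographic information guarantees this, at a large cost in accuracy. Maio and Chaintreau proposed asking only that each firm's most accurate classifier be fair, and showed that this can be cheap for logarithmically many independent random tasks known to the publisher. We show that the publisher need not know the tasks, and that their number and correlations can be arbitrary. Given only a collection of intervals, one randomized representation makes the optimal classifier satisfy exact demographic parity for *every* binary task whose group base rates lie in a common interval. We also determine the price. For $k$ groups and a large population, the optimal worst-case error, relative to the variance of the label, is $(k-1)\Lambda+O(\Lambda^2)$, where $\Lambda$ is the log-odds length of the intervals after folding them about $1/2$. For two equal groups and base rates within $\varepsilon$ of $1/2$, every firm has error at most $\varepsilon+O(\varepsilon^2)$. On the same tasks, fairness alone can force error $\varepsilon$, and demographic secrecy forces error approaching $1/4$.

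**KEYWORDS:** algorithmic fairness, fair representations, incentives, information design, cost of fairness

## 1 INTRODUCTION

A data broker rarely knows what its customers will predict. If it wants their decisions to satisfy demographic parity, the standard remedy is *demographic secrecy*: publish a representation that is independent of group membership. This works for every customer, including future ones, but it can destroy much of the value of the data.

Maio and Chaintreau [8] observed that firms seeking accuracy need less restraint. They call a representation *incentive compatible* if every firm's optimal classifiers are fair. For $N$ individuals in two equal groups and $\frac14\log N$ independent random tasks, they give such a representation that, with probability at least $7/10$, costs no more than fairness itself. Their construction reads every firm's labels. They leave open what happens when tasks are correlated with each other or with group membership, when there are more groups, and when firms misreport their tasks. They also leave open how such a representation could be implemented.

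Behind these questions is a single one. Can incentives, like secrecy, serve firms that the publisher knows almost nothing about, and at what cost?

We answer it for the binary classification utilities of [8], allowing the publisher to randomize. The publisher knows only some *windows*, which are intervals of plausible base rates. It publishes most records unchanged, group membership included. Nearly all the others appear in a *lineup* with a random record from the same group. When the two records have different labels, the firm's best guess depends on its base rates in the *other* groups. We design this dependence so that it cancels the firm's disparity exactly. Each firm thereby applies a correction whose size and direction the publisher never learns.

- We first establish two benchmarks. However narrow the windows, demographic secrecy has constant cost. So does every incentive-compatible partition, so randomization is necessary. (Section 4)
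- We then construct one representation that is incentive compatible for all tasks in the windows, and prove a lower bound that matches it to first order for any number of groups. Firms that optimize approximately are approximately fair. (Section 5)
- As a consequence, for any $n$ tasks with base rates bounded away from $0$ and $1$, each firm's loss can be kept within a constant times the total cost of fairness. This is optimal in the worst case, even when the publisher knows the tasks. (Section 5)

Section 6 describes the limits of these guarantees.

## 2 RELATED WORK

Fair representations were introduced by Zemel et al. [15] and studied for transfer between tasks by Madras et al. [7]. He, Sandomirskiy and Tamuz [2] and Strack and Yang [14] characterize the most informative signals that are independent of a protected attribute. Shen, Wong and Kankanhalli [12] derive approximate fairness for unknown tasks from approximate secrecy. In all of this work, parity comes from hiding the group. Our representation reveals the group of most individuals.

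The closest work is [8], from which we take the problem and the idea of linking only a few records. Lechner et al. [5] define the same solution concept under the name *accuracy-driven fairness*. Their multi-task impossibility theorems concern adversarial users, under distribution shift or equalized odds, and do not conflict with our results. Liang et al. [6] garble the inputs of one accuracy-maximizing agent whose task is known. Sohn, Lin and Song [13] also tailor pre-processing to a known label. We know of no earlier representation that avoids secrecy and guarantees exact parity for all tasks in a range of base rates.

The cost of fairness is governed by the gaps between base rates [16]: a fair classifier's error rates in two groups sum to at least the gap between them. We find that the cost of incentives is governed by the *union* of the intervals that these gaps span.

Several of our tools are classical. Designing a signal through its posteriors is standard in Bayesian persuasion [4]. Lineups use von Neumann's observation that two i.i.d. bits, given that they differ, form a fair coin [10]. We also use ridge decompositions of polynomials [11] and the Moore–Shannon inequality [9].

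## 3 UTILITY OF UNIVERSAL REPRESENTATIONS

**Individuals and Groups.** A set $V$ of $N$ individuals, identified with their records, is divided into groups $V_1,\dots,V_k$, where $k\ge2$. We write $\pi_g=|V_g|/N$ and assume $\pi_g\ge\pi_*>0$. Let $P_g$ be the uniform distribution on $V_g$, and let $[u]$ be the point mass at $u$.

**Representations.** A *representation* assigns a possibly random datum $z$ to an individual $v$. We take $v$ uniform on $V$ and write $\nu_z$ for the law of $v$ given $z$. Deterministic representations are the *partitions* of [8]. A representation is *demographically secret* if $z$ is independent of the group of $v$.

**Firms.** A firm has a *task* $f:V\to\{0,1\}$, with *base rates* $p_g=P_g(f)$. Here $\mu(f)=\sum_u\mu(u)f(u)$. The firm chooses a possibly randomized classifier $D(z)\in\{0,1\}$ to minimize $\Pr[D(z)\ne f(v)]$, which is the same as maximizing the unit-additive utility of [8]. A *best response* accepts when $\nu_z(f)>1/2$ and rejects when $\nu_z(f)<1/2$. Its error is
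$$\mathrm{err}(f)=\mathbb E\min\{\nu_z(f),1-\nu_z(f)\}.$$

**Definition 3.1.** (Incentive Compatibility) The *disparity* of $D$ is the largest difference between two of the numbers $\Pr[D(z)=1\mid v\in V_g]$. We call $D$ *fair* if its disparity is zero. A representation is *incentive compatible* for a class of tasks if every best response to every task in the class is fair.

**Definition 3.2.** (Windows) Fix $\tau>0$. Let $\mathcal W$ be a finite family of closed intervals in $[\tau,1-\tau]$, called *windows*. The class $\mathcal F(\mathcal W)$ consists of all tasks whose $k$ base rates lie in a common window. Put $\omega(t)=t(1-t)$ and
$$U=\{\max(t,1-t):t\text{ lies in a window}\},\qquad \Lambda=\int_U\frac{dt}{\omega(t)}.$$

Thus $\Lambda$ is the length of $U$ on the log-odds scale. We fold about $1/2$ because replacing $f$ by $1-f$ changes neither the error nor incentive compatibility.

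**Definition 3.3.** (Cost) The *cost* of a representation is
$$R=\max_{f\in\mathcal F(\mathcal W)}\frac{\mathrm{err}(f)}{\mathrm{Var}(f(v))}.$$

The raw data have cost $0$. Every representation has cost at most $2$. This includes publishing nothing, which is incentive compatible for all tasks.

Implicit constants depend only on $k,\tau,\pi_*$. A term $o(1)$ tends to zero as $N\to\infty$ with these parameters and $\mathcal W$ fixed, uniformly over representations.

## 4 THE COST OF SECRECY AND OF PARTITIONS

### 4.1 Random Tasks

To bound the cost from below, we test a fixed representation on a random task. Given $p\in(0,1)^k$, draw the labels independently of each other and of $(v,z)$, with mean $p_g$ in $V_g$. Use the best response $D_f(z)=\mathbf 1[\nu_z(f)\ge1/2]$, which is nondecreasing in $f$. Define the polynomials
$$A_g(p)=\Pr[D_f(z)=1\mid v\in V_g],\qquad A=\sum_g\pi_gA_g.$$
Let $e(t)$ be the expectation of $\mathrm{err}(f)$ at $p=t\mathbf 1=(t,\dots,t)$. Call $t$ *interior* if $t$ or $1-t$ is in the interior of a window.

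**Lemma 4.1.** *Uniformly on compact sets of interior points, $e(t)\le R\,\omega(t)+o(1)$. If the representation is incentive compatible for $\mathcal F(\mathcal W)$, then also*
$$\partial_gA_g(t\mathbf 1)=\partial_gA(t\mathbf 1)+o(1)\quad\text{for every }g.\tag{1}$$

*Proof.* By Hoeffding's inequality, $f$ or $1-f$ lies in $\mathcal F(\mathcal W)$ outside an event whose probability is exponentially small in $N$. The first claim follows because $\mathbb E\,\mathrm{Var}(f(v))\le\omega(t)$.

For the second, $A_g-A$ is the expectation of a function $\Delta(f)\in[-1,1]$ that vanishes outside this event. Its derivative in $p_g$ is
$$\frac1{\omega(t)}\,\mathbb E\Big[\Delta(f)\sum_{u\in V_g}(f(u)-t)\Big]=o(1).\qquad\square$$

**Lemma 4.2.** *For a distribution $\nu$ on $V$, let $e_\nu(t)=\mathbb E\min\{\nu(f),1-\nu(f)\}$ at $p=t\mathbf 1$. If $\max_u\nu(u)\le1/2$, then $e_\nu\ge\omega$. For every $\nu$ we have $|e_\nu'|\le e_\nu/\omega$. Consequently $|e'|\le e/\omega$.*

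*Proof.* The quantity $e_\nu(t)$ is concave in $\nu$. The extreme points of $\{\nu:\max\nu\le1/2\}$ are the uniform distributions on two individuals, for which $e_\nu=\omega$. This proves the first claim.

Changing $f(u)$ changes the minimum by at most $\nu(u)$, so $|e_\nu'|\le\sum_u\nu(u)=1$. This gives the second claim when $\max\nu\le1/2$. Otherwise it is optimal to predict the label of the heaviest individual. Then $e_\nu=2(1-\max\nu)\,\omega$, and the claim follows from $|\omega'|\le1$. Finally, $e$ is the average of $e_{\nu_z}$. $\square$

### 4.2 Two Benchmarks

**Theorem 4.3.** *Let $\Lambda>0$. Suppose that either*

*(a) the representation is demographically secret and every $\pi_g\le1/2$, or*

*(b) the representation is a partition and is incentive compatible for $\mathcal F(\mathcal W)$.*

*Then $e(t)\ge\omega(t)-o(1)$ at each interior $t$, and $R\ge1-o(1)$.*

*Proof.* In case (a), almost surely $\nu_z(u)\le\nu_z(V_g)=\pi_g\le1/2$ for all $u\in V_g$. Lemma 4.2 gives $e\ge\omega$.

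In case (b), let $\phi_z(p)$ be the probability that part $z$ is accepted. At $p=t\mathbf 1$ its members are interchangeable. Hence $\partial_g\phi_z=\nu_z(V_g)J_z$ for some $J_z\ge0$, with $J_z=1$ for a singleton. Since $A_g=\mathbb E[\nu_z(V_g)\phi_z]/\pi_g$, summing (1) over $g$ gives
$$\mathbb E\Big[J_z\Big(\sum_g\frac{\nu_z(V_g)^2}{\pi_g}-1\Big)\Big]=o(1).$$
The inner bracket is nonnegative by Cauchy–Schwarz, and it is at least $\pi_*$ for a singleton. So singletons have probability $o(1)$. Every other part has $e_{\nu_z}\ge\omega$ by Lemma 4.2.

In both cases, Lemma 4.1 gives the bound on $R$. $\square$

## 5 THE COST OF INCENTIVIZING FAIRNESS

We first state the main results and their consequences.

**Theorem 5.1.** *There is a constant $C=C(k,\tau,\pi_*)$ with the following property. For every $V$, every $\mathcal W$ and every $\xi\in(0,1]$ with $C\Lambda\le\xi$, there is a representation such that:*

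*(a) Every $f\in\mathcal F(\mathcal W)$ has an almost surely unique best response, and this response is fair.*

*(b) The cost is at most $(k-1+C\xi)\Lambda$. So is the probability that any given record is altered.*

*(c) For $f\in\mathcal F(\mathcal W)$, every classifier with error at most $\mathrm{err}(f)+r$ has disparity at most $C\sqrt{r/\xi}$.*

*The publisher uses only the windows, the group proportions, the individual's record and group, and at most two randomly sampled records.*

**Theorem 5.2.** *Let $\Lambda>0$. Every representation that is incentive compatible for $\mathcal F(\mathcal W)$ has cost*
$$R\ge\frac{(k-1)\Lambda}{1+(2+1/\pi_*)\Lambda}-o(1).$$

Take $\xi=C\Lambda$, or publish nothing if $C\Lambda>1$. The two theorems then show that the optimal cost is
$$\boxed{(k-1)\Lambda+O(\Lambda^2)+o(1).}\tag{2}$$

For two equal groups and the window $[\frac12-\varepsilon,\frac12+\varepsilon]$, we have $\Lambda=4\varepsilon+O(\varepsilon^3)$. Every firm therefore has error at most $\varepsilon+O(\varepsilon^2)$. A firm with base rates $\frac12\pm\varepsilon$ needs error $\varepsilon$ to be fair, even with the raw data. In the worst case over this window, incentivizing all firms at once thus adds nothing to the cost of fairness at first order.

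The construction also gives the worst-case cost for a finite list of tasks. The *gap* of a task is $\max_gp_g-\min_gp_g$.

**Theorem 5.3.** *(a) Any $n$ tasks with base rates in $[\tau,1-\tau]$ and gaps $\varepsilon_1,\dots,\varepsilon_n$ have an incentive-compatible representation in which every firm has error $O(\sum_i\varepsilon_i)$.*

*(b) Let $n\ge2$ be a power of two, and let $1/\varepsilon\ge4n$ be a multiple of four. There are $4n+1$ tasks on two equal groups, with base rates in $[\frac14,\frac12]$ and gaps at most $\varepsilon$, such that in every incentive-compatible representation some $2n$ firms have average error at least $n\varepsilon/16$.*

Fairness alone costs firm $i$ an error of at least $\pi_*\varepsilon_i$. So (a) bounds each firm's loss by a constant times the total cost of fairness, whatever the correlations. By (b), knowing the tasks cannot improve this order in general.

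**Corollary 5.4.** *Consider the Random Functions Model of [8], with two equal groups and $n$ tasks whose labels are i.i.d. with fixed mean $p\in(0,1)$. Suppose $\log n=o(N)$. There is a representation, chosen before the tasks are drawn, that with probability at least $9/10$ is incentive compatible and gives every firm error $O_p(\sqrt{\log(2n)/N})$.*

*Proof.* By Hoeffding's inequality and a union bound, all $2n$ base rates are within $\sqrt{\ln(40n)/N}$ of $p$ with probability at least $9/10$. Apply Theorem 5.1 to this window. $\square$

### 5.1 Lineups

We now turn to the construction. It is convenient to use signs, so put $F=2f-1$, $m_g=2p_g-1$ and $H(x)=(1-x^2)/2$. Two independent draws from $V_g$ have different labels with probability $H(m_g)$. Put $B=\{2t-1:t\in U\}$, so that
$$\Lambda=\int_B\frac{d\theta}{H(\theta)}.$$
If $f\in\mathcal F(\mathcal W)$, then $m\in I^k$ for some connected component $I$ of $B\cup(-B)$. For a probability vector $\lambda\in\mathbb R^k$, let $P_\lambda=\sum_g\lambda_gP_g$. Note that $P_\lambda(F)=\lambda\cdot m$.

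**Definition 5.5.** (Schedules) A *schedule* consists of a finite set $L$ of probability vectors and, for each group $g$ and each $\lambda\in L$, two odd Lipschitz functions $\psi_{g,\lambda},\chi_{g,\lambda}$ on $[-1,1]$. Their derivatives vanish on $[0,1]\setminus B$, and
$$0<\chi_{g,\lambda}'\le\pi_g\psi_{g,\lambda}'/2\quad\text{almost everywhere on }B.\tag{3}$$
We put
$$\alpha_g=\sum_\lambda\psi_{g,\lambda}(1),\qquad\rho_{gh}=\frac1{\pi_h}\sum_\lambda\lambda_h\chi_{g,\lambda}(1),\qquad\rho=\max_{g,h}\rho_{gh},$$
and require $\alpha_g+(k+2/\pi_*)\rho\le1$ for all $g$.

A schedule defines a representation with three kinds of data. We specify the joint law of $(v,z)$ by giving a measure on $V$ for each datum.

1. A *lineup* is a tuple $(g,\lambda,\theta,u,u')$ with $\theta\in B$ and $u,u'\in V_g$. Its measure is
$$P_g(u)P_g(u')\left[\pi_g\psi_{g,\lambda}'(\theta)\frac{[u]+[u']}2+\chi_{g,\lambda}'(\theta)\Big(P_\lambda+\theta\,\frac{[u]-[u']}2\Big)\right]d\theta.\tag{4}$$
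2. A *filler* is a tuple $(g,h,u)$ with $u\in V_g$. Its measure is $P_g(u)\,\pi_h(\rho-\rho_{gh})\,(2[u]+P_h)$.
3. With all remaining probability, the record $v$ is published unchanged.

A lineup tells the firm that the individual is probably $u$ or $u'$, with a slight preference for $u$, but may be a stranger drawn from $P_\lambda$. Fillers equalize the probability of being a stranger across groups.

The measure (4) is nonnegative by (3). After summing over $u$ and $u'$, all these measures are uniform within groups. A member of $V_h$ uses probability $\alpha_h$ through the point masses of lineups, $k\rho$ as a stranger, and at most $2\rho/\pi_*$ through the point masses of fillers. The total is at most $1$, so the representation is well defined. To sample it, the publisher draws the kind of datum, its parameters and the slot that $v$ occupies, if any. It then fills the other slots independently from $P_g$.

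**Lemma 5.6.** *Every task has an almost surely unique best response $D$. Its mean decision $\mathbb E[2D-1\mid v\in V_h]$ equals*
$$\begin{aligned}M_h(m)={}&(1-k\rho)m_h+\rho\sum_gm_g+H(m_h)\sum_\lambda\psi_{h,\lambda}(\lambda\cdot m)\\&+\frac1{\pi_h}\sum_gH(m_g)\sum_\lambda\lambda_h\chi_{g,\lambda}(\lambda\cdot m).\end{aligned}\tag{5}$$
*Moreover,*
$$\mathrm{err}(f)\le\sum_g\pi_g\alpha_g\,\omega(p_g)+k\rho.\tag{6}$$

*Proof.* The signed decision is the sign of $\nu_z(F)$. On an unchanged record or a filler, it is the label of the displayed record. On a lineup with $F(u)=F(u')$, it is the common label, by (3). On any other lineup it is
$$\mathrm{sign}\big(\lambda\cdot m+\theta F(u)\big),$$
which is nonzero for almost every $\theta$. Given that the labels differ, $F(u)$ is a fair coin. The mean decision for given $(g,\lambda,\theta)$ is therefore
$$m_g+H(m_g)\,\mathrm{sign}(\lambda\cdot m)\,\mathbf 1[\theta<|\lambda\cdot m|].\tag{7}$$
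The bracket in (4) gives $V_h$ the mass $\pi_g\psi'_{g,\lambda}\mathbf 1[g=h]+\lambda_h\chi'_{g,\lambda}$, which does not depend on $u,u'$. So (7) still holds after conditioning on $v\in V_h$. Likewise, fillers and unchanged records displaying a member of $V_g$ have conditional mean decision $m_g$.

For each $g\ne h$, a member of $V_h$ receives a datum displaying members of $V_g$ with probability $\rho$. This gives the first two terms of (5). Integrating the second term of (7) over $\theta$ gives the other two.

For (6), consider predicting the label of the first displayed record. Strangers have total mass $k\rho$. Every other mistake comes from the mass on $u'$ in a lineup with different labels. These contribute at most $\sum_g\pi_g\alpha_gH(m_g)/2$, and $H(m_g)/2=\omega(p_g)$. $\square$

Formula (5) depends on the task only through its base rates. This is why the number of firms and their correlations play no role. It remains to make $M_1,\dots,M_k$ agree. We first do so by hand in one case.

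**Example 5.7.** (Base Rates Between 45% and 55%) Take two equal groups, $B=[0,0.1]$ and $c=1.08$. Each of the following functions has positive derivative almost everywhere on $B$.

| $\lambda$ | $\tilde\psi_\lambda(\theta)$ |
|---|---|
| $(1,0)$ | $2c(0.97\theta-\theta^3/3)-2\theta/(1-\theta^2)$ |
| $(2/3,1/3)$ | $3c\theta^3$ |
| $(1/3,2/3)$ | $2c(0.09\theta-3\theta^3)$ |
| $(0,1)$ | $2c(0.94\theta-\theta^3/6)$ |

For $m=(x,y)\in[-0.1,0.1]^2$, expansion gives
$$x+H(x)\sum_\lambda\tilde\psi_\lambda(\lambda\cdot m)=c(x+y)(1-x^2)(1-y^2),$$
which is symmetric in $x$ and $y$. With $\eta=10^{-3}$, set
$$\psi_{1,\lambda}=\frac{\kappa\,\tilde\psi_\lambda}{1+\eta(\lambda_1-\lambda_2)},\qquad\chi_{1,\lambda}=\frac\eta2\,\psi_{1,\lambda}$$
on $B$, and define the functions of group 2 by exchanging coordinates. Then (5) gives $M_1-M_2=(1-2\rho-\kappa)(x-y)$. Since $\rho$ is proportional to $\kappa$, this vanishes for some $\kappa\in(0,1)$.

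We have $\alpha_g<0.226$ and $\rho\le\eta\alpha_g$. By (6), every firm in the window is exactly fair with error below **5.7%**. On this class, fairness alone can cost **5%**, and secrecy costs at least **25%** in the limit, by Theorem 4.3 at $t=1/2$.

The next lemma handles the general case. We prove it in the Supplementary Material.

**Lemma 5.8.** *If $C$ is large enough, $\xi\in(0,1]$ and $C\Lambda\le\xi$, then there is a schedule with $|L|=O(1)$ such that:*

*(i) $M_1=\dots=M_k$ on $I^k$, for every component $I$ of $B\cup(-B)$.*

*(ii) Almost everywhere on $B$, we have $\chi_{g,\lambda}'=\Theta(\xi)$ and*
$$\sum_\lambda\psi_{g,\lambda}'(\theta)=\frac{k-1+O(\xi)}{H(\theta)}.$$

*Proof of Theorem 5.1.* Part (a) follows from Lemma 5.6 and (i).

Integrating (ii) gives $\alpha_g=(k-1+O(\xi))\Lambda$ and $\rho=O(\xi\Lambda)$. This bounds the probability of altering a record. It also bounds the cost through (6), because $\mathrm{Var}(f(v))$ is at least $\sum_g\pi_g\omega(p_g)\ge\omega(\tau)$. This proves (b).

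For (c), consider the margin $|\nu_z(F)|$. It is at least $1/3$ except on lineups with different labels. On those it is $\Omega\big(\xi\,\big|\theta-|\lambda\cdot m|\big|\big)$, by (ii). For each of the $O(1)$ pairs $(g,\lambda)$, the parameter $\theta$ has density $O(1)$. Hence
$$\Pr[|\nu_z(F)|\le s]=O(s/\xi)\quad\text{for all }s>0.$$
Departing from the best response at $z$ raises the conditional error by $|\nu_z(F)|$. A classifier with excess error at most $r>0$ therefore departs from it with probability at most $O(s/\xi)+r/s$. Its disparity is at most $2/\pi_*$ times this probability. Take $s=\sqrt{r\xi}$. The case $r=0$ is (a). $\square$

### 5.2 The Matching Lower Bound

The factor $k-1$ has a simple source. When one group's base rate rises, an accurate firm accepts more of its members, and parity forces the other $k-1$ groups to follow. Those groups must gain acceptances although their labels have not changed. We show that this uses up a stock of false negatives which cannot be replenished between windows.

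*Proof of Theorem 5.2.* Use the random task of Section 4.1. Define the false negative and false positive rates
$$\begin{aligned}\mathrm{FN}_g(p)&=\Pr[D_f=0\mid v\in V_g,\ f(v)=1],\\ \mathrm{FP}_g(p)&=\Pr[D_f=1\mid v\in V_g,\ f(v)=0].\end{aligned}$$
Given the group, conditioning on $f(v)$ changes neither the law of $(v,z)$ nor that of the other labels. So $\mathrm{FN}_g$ is nonincreasing and $\mathrm{FP}_g$ is nondecreasing in every coordinate.

Let $\mathrm{FN}(t)$ and $\mathrm{FP}(t)$ be their $\pi$-weighted averages at $p=t\mathbf 1$, and put
$$a(t)=A(t\mathbf 1),\qquad G(t)=\frac{2\,\mathrm{FN}(t)}{1-t}.$$
From $e=t\,\mathrm{FN}+(1-t)\mathrm{FP}$ and $a=t(1-\mathrm{FN})+(1-t)\mathrm{FP}$, we obtain
$$\omega G=e-(a-t).\tag{8}$$

*Step 1: on $[1/2,1)$, the function $G$ is nonincreasing and $0\le G\le e/\omega$.* Fix $z$, and let $q(t)$ be the probability of the decreasing event $\nu_z(f)<1/2$. Symmetry gives $q(1/2)\le1/2$. The Moore–Shannon inequality gives $-\omega q'\ge q(1-q)$, so $\frac q{1-q}\cdot\frac t{1-t}$ is nonincreasing. Thus $q(t)\le1-t$ for $t\ge1/2$. Averaging over $z$ gives $a\ge t$, and then (8) gives $G\le e/\omega$.

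Now fix $v$ as well, and let $q_v(t)$ be the probability of the same event with $f(v)$ set to $1$. Then $q_v\le q\le1-t$, and the same inequality gives
$$-\omega q_v'\ge q_v(1-q_v)\ge t\,q_v.$$
This says that $q_v/(1-t)$ is nonincreasing. Its average over $(v,z)$ is $G/2$.

*Step 2: $G$ decreases quickly inside the windows.* Let $T\subset U$ be a nonempty compact set of interior points, and let $t\in T$. We have $A_g=p_g(1-\mathrm{FN}_g)+(1-p_g)\mathrm{FP}_g$. The monotonicity of the two rates gives
$$\partial_gA_g\ge1-\mathrm{FN}_g-\mathrm{FP}_g.$$
At $p=t\mathbf 1$ we also have $\sum_g(\mathrm{FN}_g+\mathrm{FP}_g)\le e/(\pi_*\omega)$. Lemma 4.1 now yields
$$a'=\sum_g\partial_gA=\sum_g\partial_gA_g+o(1)\ge k-R/\pi_*-o(1).$$
By Lemmas 4.1 and 4.2 and Step 1, both $e'$ and $G$ are at most $R+o(1)$ on $T$. Differentiating (8), we obtain
$$-\omega G'=a'-1-e'-(2t-1)G\ge k-1-(2+1/\pi_*)R-o(1).$$

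*Step 3: integration.* Since $G$ is nonnegative and nonincreasing on all of $[1/2,1)$,
$$R+o(1)\ge G(\min T)\ge\int_T(-G')\,dt\ge\big(k-1-(2+1/\pi_*)R-o(1)\big)\int_T\frac{dt}\omega.$$
Solve for $R$ and let $N\to\infty$. All but finitely many points of $U$ are interior, so the last integral can then be taken arbitrarily close to $\Lambda$. $\square$

## 6 DISCUSSION

### 6.1 Are windows necessary?

One might hope to serve all tasks with gap at most $\varepsilon$ at cost $O(\varepsilon)$, wherever their base rates lie in $[\tau,1-\tau]$. This is impossible. Cover that interval by windows of width at most $\varepsilon$. Then $\Lambda=\ln\frac{1-\tau}\tau$, and Theorem 5.2 gives a constant lower bound for every $\varepsilon>0$.

The obstacle comes from requiring, as [8] does, that *every* best response be fair. Suppose firms could be trusted to break ties fairly. The publisher could show each record, with probability $\alpha$, in random order with one random record from the same group. Tie-breaking then attains any acceptance rate within $\alpha\,\omega(p_g)$ of $p_g$, so $\alpha=O(\varepsilon)$ suffices for small $\varepsilon$.

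### 6.2 What are the limitations?

The publisher in Theorem 5.1 asks firms nothing, so there is no report to manipulate. Other limitations remain.

- Parity is exact over the individual and the publisher's coins. A finite batch of decisions has sampling fluctuations.
- Classifiers act on one datum at a time. This loses nothing when individuals arrive as independent draws and are encoded with fresh coins. We do not cover a firm that sees one datum for each member of a known list and reasons by elimination, or one that links several releases about the same person.
- Labels are determined by the records, and both kinds of mistake cost the same. We make no claim for other utilities, or for the parity of tasks outside the windows.
- Formula (2) is sharp for small $\Lambda$. We have not optimized its second-order constant or determined the exact cost for wide windows.
- The representation offers no privacy, and no protection against a firm willing to lose accuracy in order to discriminate.

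## 7 CONCLUSION

A main argument for demographic secrecy is that it works for firms the publisher has never met. Incentives can do the same, given a range for the firms' base rates. Their cost is set by the number of groups and the log-odds length of that range, and it does not depend on the number of firms or on how their tasks are related. Whether a similar law holds for general utilities, or under aggregation of releases, remains open.

## REFERENCES

[1] G. Grimmett. 1999. *Percolation*, 2nd ed. Springer.

[2] K. He, F. Sandomirskiy, and O. Tamuz. 2021. Private Private Information. arXiv:2112.14356.

[3] W. Hoeffding. 1963. Probability Inequalities for Sums of Bounded Random Variables. *J. Amer. Statist. Assoc.* 58, 13–30.

[4] E. Kamenica and M. Gentzkow. 2011. Bayesian Persuasion. *American Economic Review* 101(6), 2590–2615.

[5] T. Lechner, S. Ben-David, S. Agarwal, and N. Ananthakrishnan. 2021. Impossibility Results for Fair Representations. arXiv:2107.03483.

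[6] A. Liang, J. Lu, X. Mu, and K. Okumura. 2024. Algorithm Design: A Fairness-Accuracy Frontier. arXiv:2112.09975.

[7] D. Madras, E. Creager, T. Pitassi, and R. Zemel. 2018. Learning Adversarially Fair and Transferable Representations. In *ICML*, 3384–3393.

[8] R. Maio and A. Chaintreau. 2020. Incentives Needed for Low-Cost Fair Lateral Data Reuse. In *FODS '20*, 71–82.

[9] E. F. Moore and C. E. Shannon. 1956. Reliable Circuits Using Less Reliable Relays. *J. Franklin Institute* 262.

[10] J. von Neumann. 1951. Various Techniques Used in Connection with Random Digits. *NBS Applied Mathematics Series* 12, 36–38.

[11] A. Pinkus. 2015. *Ridge Functions*. Cambridge University Press.

[12] X. Shen, Y. Wong, and M. Kankanhalli. 2021. Fair Representation: Guaranteeing Approximate Multiple Group Fairness for Unknown Tasks. arXiv:2109.00545.

[13] J. Sohn, G. Lin, and Q. Song. 2026. Task-tailored Pre-processing: Fair Downstream Supervised Learning. arXiv:2601.11897.

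[14] P. Strack and K. H. Yang. 2024. Privacy-Preserving Signals. *Econometrica* 92(6).

[15] R. Zemel, Y. Wu, K. Swersky, T. Pitassi, and C. Dwork. 2013. Learning Fair Representations. In *ICML*, 325–333.

[16] H. Zhao and G. J. Gordon. 2019. Inherent Tradeoffs in Learning Fair Representations. arXiv:1906.08386.

## SUPPLEMENTARY MATERIAL

### Proof of Lemma 5.8

Let $d=4k+2$, and let $L$ be the set of probability vectors whose entries are multiples of $1/d$. It contains the coordinate vectors. We use the following classical fact.

**Lemma A.1.** (Ridge Decomposition) *Every polynomial $Q(y_1,\dots,y_k)$ of degree at most $d$ can be written as $\sum_{\lambda\in L}r_\lambda(\lambda\cdot y)$. The univariate polynomials $r_\lambda$ contain only degrees that occur in $Q$. Their coefficients are at most $O(1)$ times the largest absolute coefficient of $Q$.*

*Proof.* For $\mu\in L$, the polynomial $\lambda\mapsto\prod_g\binom{d\lambda_g}{d\mu_g}$ has degree $d$ and restricts to the indicator of $\mu$ on $L$. The polynomials of degree at most $d$ on the simplex form a space of dimension $|L|$. So any such polynomial that vanishes on $L$ vanishes on the simplex.

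Let $j\le d$, and let $\ell$ be a linear functional on forms of degree $j$ that kills $(\lambda\cdot y)^j$ for every $\lambda\in L$. The form $\lambda\mapsto\ell((\lambda\cdot y)^j)$ vanishes on the simplex, and hence identically. Its coefficients are positive multiples of the values of $\ell$ on monomials, so $\ell=0$. These powers therefore span the forms of degree $j$. Fix a linear choice of coefficients in each degree. $\square$

Let $w\le\Lambda$ be the length of $B$, and put $\eta=c_0\xi$. We choose the constant $c_0$ small and then $C$ large, so that $w\le\xi/C$ is small. The constants in the $O(\cdot)$ terms below do not depend on $c_0$, $C$ or the number of windows.

We define the schedule on the components $[a,b]$ of $B$ from left to right. Each function starts from $0$ at the origin, is constant between components, and is extended oddly. For the current component, put
$$y=m-a\mathbf 1,\qquad K(m)=\prod_gH(m_g),$$
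and let $I=[a,b]$ if $a>0$ and $I=[-b,b]$ if $a=0$. Since each $M_h$ is odd, it suffices to prove (i) on these cubes $I^k$. For $m\in I^k$ we have $\lambda\cdot m=a+\lambda\cdot y\in I$ and $|\lambda\cdot y|\le w$. On $I$, the function $H$ is at least $2\omega(\tau)$. Coefficients of polynomials always refer to the variable $y$.

**Step 1: the functions $\chi$.** We take $\chi_{g,\lambda}=\chi_\lambda$ for all $g$, and arrange that the last term of (5) is a polynomial divisible by $K$.

Assume inductively that $0\le\chi_\lambda(a)\le2\eta$. Put
$$\Phi_0(y)=\sum_\lambda\Big(\chi_\lambda(a)\,\lambda\cdot y+\frac\eta2(\lambda\cdot y)^2\Big).$$
Let $\Phi$ be $K^2$ times the second-order Taylor polynomial of $\Phi_0/K^2$ at $y=0$. Then $\Phi$ has degree at most $d$ and coefficients $O(\eta)$, and $\Phi-\Phi_0$ has no terms of degree below three. Write $\Phi-\Phi_0=\sum_\lambda r_\lambda(\lambda\cdot y)$ by Lemma A.1, and define
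$$\chi_\lambda(a+s)=\chi_\lambda(a)+\eta s+r_\lambda'(s)\qquad(a+s\in I).$$
This agrees with the previous value at $s=0$. If $a=0$, then $\Phi_0$, $\Phi$ and the $r_\lambda$ are even, so the formula is odd, as required.

Since $r_\lambda''(s)=O(\eta w)$, we have $\eta/2\le\chi_\lambda'\le2\eta$ on $I$. Hence $0\le\chi_\lambda(b)\le2\eta w$, which continues the induction.

By construction, $\sum_\lambda\lambda_h\chi_\lambda(\lambda\cdot m)=\partial_h\Phi$ on $I^k$. This polynomial is divisible by $K$, because $\Phi$ is divisible by $K^2$. The last term of (5) therefore equals $H(m_h)E_h$, where
$$E_h=\frac{\partial_h\Phi}{\pi_hH(m_h)}\sum_gH(m_g)$$
is a polynomial of degree at most $d$ with coefficients $O(\eta)$. It is odd if $a=0$.

We complete Step 1 on all components before going on. This fixes $\rho=O(\eta w)$ and $\kappa=1-k\rho$.

**Step 2: a common target.** Write $\Psi_h(m)=\sum_\lambda\psi_{h,\lambda}(\lambda\cdot m)$. On $I^k$, formula (5) now reads
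$$M_h=\rho\sum_gm_g+\kappa m_h+H(m_h)(\Psi_h+E_h).\tag{9}$$
Define
$$\Gamma_h(\theta)=\sum_\lambda\Big(\psi_{h,\lambda}(\theta)+\frac{k\lambda_h}{\pi_h}\chi_\lambda(\theta)\Big).$$
This equals $(\Psi_h+E_h)(\theta\mathbf 1)$ for $\theta\in I$, and it is constant between components. Our induction hypothesis is that all the $\Gamma_h(a)$ equal one number $\Gamma\in[0,1]$. At the first component this holds with $\Gamma=0$.

Let $Y=K\cdot(q_0+q_1\sum_gy_g)$, where $q_0,q_1$ are chosen so that
$$Y(a\mathbf 1)=\kappa a+H(a)\Gamma,\qquad\partial_gY(a\mathbf 1)=1+\xi\quad\text{for all }g.$$
By symmetry these are two equations. They have a solution with $q_0,q_1=O(1)$, because $K(a\mathbf 1)$ is bounded away from zero. Put
$$T_h=\frac{Y-\kappa m_h}{H(m_h)}-E_h.$$
If we achieve $\Psi_h=T_h$ on $I^k$, then (9) gives $M_h=\rho\sum_gm_g+Y$, which does not depend on $h$.

The values already agree at $a\mathbf 1$, since $T_h(a\mathbf 1)=\Gamma-E_h(a\mathbf 1)=\Psi_h(a\mathbf 1)$. Using $H'(a)=-a$, we compute
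$$\partial_gT_h(a\mathbf 1)=O(\eta)+\frac1{H(a)}\begin{cases}1+\xi,&g\ne h,\\ \xi+k\rho+a\Gamma,&g=h.\end{cases}\tag{10}$$
Since $H\le1/2$, all these derivatives are at least $\xi$ when $c_0$ is small.

**Step 3: the functions $\psi$.** Put $\sigma=\xi/(2|L|)$. Give each $\lambda\in L$ weight $\sigma$, and assign the rest of the gradient to the coordinate vectors. This gives
$$\nabla T_h(a\mathbf 1)=\sum_\lambda c_{h,\lambda}\lambda,\qquad c_{h,\lambda}\ge\sigma.$$

The function $T_h$ is the sum of a polynomial, of degree at most $d$ with coefficients $O(1)$, and the univariate function $-\kappa m_h/H(m_h)$. Subtract from each its first-order Taylor polynomial at $y=0$. Apply Lemma A.1 to the first remainder, and assign the second to the $h$-th coordinate vector. We obtain
$$T_h=T_h(a\mathbf 1)+\sum_\lambda\big(c_{h,\lambda}\,\lambda\cdot y+r_{h,\lambda}(\lambda\cdot y)\big),$$
where $r_{h,\lambda}(0)=0$ and $r_{h,\lambda}'(s)=O(w)$ for $a+s\in I$. Define
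$$\psi_{h,\lambda}(a+s)=\psi_{h,\lambda}(a)+c_{h,\lambda}s+r_{h,\lambda}(s)\qquad(a+s\in I).$$
If $a=0$, then $\Gamma=q_0=0$, so $T_h$ and the $r_{h,\lambda}$ are odd, and this formula is odd too. In all cases $\Psi_h=T_h$ on $I^k$, which proves (i) on this cube.

**Step 4: the estimates.** For large $C$ we have $\psi_{h,\lambda}'\ge\sigma-O(w)\ge\sigma/2$. For small $c_0$ we have $\chi_\lambda'\le2\eta\le\pi_*\sigma/4$. Together these give (3).

The entries of each $\lambda$ sum to one, so $\sum_\lambda c_{h,\lambda}=\sum_g\partial_gT_h(a\mathbf 1)$. By (10),
$$\sum_\lambda\psi_{h,\lambda}'(\theta)=\frac{k-1}{H(a)}+O(\xi+\Gamma+w)\qquad(\theta\in[a,b]).\tag{11}$$
This is $O(1)$ by the induction hypothesis, with the same constant on every component treated so far. Integrating from the origin gives $0\le\Gamma_h(b)=O(w)$, which is at most $1$ for large $C$. Evaluating (9) at $b\mathbf 1$ shows that $\Gamma_h(b)$ does not depend on $h$. The induction hypothesis therefore holds at the next component.

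We have also shown that $\Gamma=O(w)$ on every component. Since $w\le\xi$ and $1/H(a)=1/H(\theta)+O(w)$, equation (11) gives (ii). Finally, $\alpha_g+(k+2/\pi_*)\rho=O(\Lambda)$ is at most $1$ for large $C$, so the functions form a schedule. $\square$

### Proof of Theorem 5.3

(a) Give each task the window $[\min_gp_g,\max_gp_g]$. Then $\Lambda\le\sum_i\varepsilon_i/\omega(\tau)$. Apply Theorem 5.1 with $\xi=1$ if $C\Lambda\le1$, and publish nothing otherwise.

(b) Let each group have $1/\varepsilon$ members. In each group, a quarter of the members are positive in every task, $n$ members are *special*, and the rest are negative in every task. There are $2n+2$ *types*: always positive, always negative, and one for each special individual.

Take $n$ nonconstant rows of the Sylvester–Hadamard matrix of order $2n$. Assign half of these rows and their negatives to the special members of $V_1$, and the other half and their negatives to those of $V_2$. Reading the signs as labels, the columns define $2n$ tasks with gap zero. Any two types disagree on at least half of these tasks.

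Next, list the special individuals alternately from $V_1$ and $V_2$, starting with $V_1$. For $0\le j\le2n$, let $f_j$ be positive on the first $j$ of them and negative on the others. These $2n+1$ tasks have gap $0$ or $\varepsilon$. All base rates lie in $[\frac14,\frac12]$.

Fix an incentive-compatible representation, and let $\bar e$ be the average error of the Hadamard firms. Decoding their decisions to the nearest type fails only if at least a quarter of them are wrong. By Markov's inequality, this has probability at most $4\bar e$.

Let $\mathcal E$ be the event that the true type has posterior probability at most $1/2$. Given $z$, every decoder fails with probability at least $\frac12\Pr[\mathcal E\mid z]$. Hence $\Pr[\mathcal E]\le8\bar e$.

The best responses $D_{f_j}$ of Section 4.1 are nondecreasing in $j$, so
$$S(z)=\sum_{i=1}^n\big(D_{f_{2i-1}}(z)-D_{f_{2i-2}}(z)\big)\in\{0,1\}.$$
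Each $D_{f_j}$ is fair, so $S$ has the same mean in both groups. Outside $\mathcal E$ we have $D_{f_j}(z)=f_j(v)$ for all $j$, and so $S=1$ exactly when $v$ is a special member of $V_1$. Therefore
$$\frac{n\varepsilon}2-\Pr[\mathcal E,\,v\in V_1]\le\Pr[S=1,\,v\in V_1]=\Pr[S=1,\,v\in V_2]\le\Pr[\mathcal E,\,v\in V_2].$$
This gives $\Pr[\mathcal E]\ge n\varepsilon/2$, and so $\bar e\ge n\varepsilon/16$. $\square$

### Probabilistic Inequalities

**Theorem A.2.** (Hoeffding [3]) *The average of $n$ independent $[0,1]$-valued random variables differs from its mean by at least $s$ with probability at most $2e^{-2ns^2}$.*

**Theorem A.3.** (Moore–Shannon [9]; see [1, Section 2.5]) *Let $q(t)$ be the probability of a decreasing event determined by finitely many independent Bernoulli$(t)$ variables. Then, for $0<t<1$,*
$$-t(1-t)\,q'(t)\ge q(t)\big(1-q(t)\big).$$
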